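\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\ration}{\textsc{ration}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{RATION: Best Subset Selection on Row-Sparse Data\\ using Random Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best subset selection asks for the linear model with at most $k$ of $p$ features that has the smallest loss. Exhaustive search costs about $p^k$, and the guarantees of the usual fast methods require a well-conditioned design. Very high-dimensional data are often badly conditioned, but each example has few nonzero features. We show that if every example has at most $s$ nonzeros, then $p$ can be replaced by $O(s/\ve)$. Our randomized algorithm, \ration{}, returns at most $k$ features with loss within a factor $1+\ve$ of the optimum, in time $(60s/\ve)^k$ times a polynomial. It needs no other condition on the design. It applies to every unimodal loss given to finite precision, including the zero-one loss and discretized logistic and hinge losses. For fixed $k$, $s$ and $\ve$, a multi-pass version runs in nearly linear time and polylogarithmic memory. Over this class of losses, the exponents of $s$ and $1/\ve$ are optimal under the randomized Strong Exponential Time Hypothesis. For the product of passes and memory they are optimal unconditionally, when $s\ge k$ and $\ve\le 1/k$. For least squares with fixed $k$, $s\ge2$ and $\ve$, we find the exact number of passes: $k+1$ passes suffice with polylogarithmic memory, while $k$ passes require $\Omega(p)$ bits.
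\end{abstract}

\section{Introduction}

Given examples $(x_i,y_i)_{i\in[n]}$ with $x_i\in\R^p$, best subset selection looks for the $k$ features that support the best linear predictor. In text and genome analysis, $p$ can be so large that even one number per feature is expensive to store. Each example, however, is short. In the metagenomics data used by \citet{mission}, an example is a DNA fragment of length 200 and the features are substrings of length 12. There are more than 14 million features, and at most 189 occur in any one example.

\citet{mission} proposed MISSION for data of this kind. It accumulates stochastic gradients in a Count-Sketch and keeps the $k$ heaviest coordinates. Their goal was to solve the $k$-sparse regression problem in memory polylogarithmic in $p$. They stressed that real designs are neither random nor well conditioned, and their large experiments use classification losses. Their convergence result is narrower. It treats the squared loss with full gradients and a Gaussian design, under an extra assumption on the sketch.

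This leaves a basic question. Is sparsity of the examples enough, by itself, to remove the cost of a large $p$ from best subset selection? The difficulty is that features can be useless alone and valuable together. If two columns are $z+\delta y$ and $z$, then each may be almost orthogonal to $y$, although the pair fits $y$ exactly. Such cancellations can be nested $k$ deep with only two nonzeros per row.

We show that the answer is yes, at a price exponential in $k$, and that this price cannot be avoided. Our algorithm is called \ration{}, for {\bf RA}ndom {\bf T}olerances for feature select{\bf ION}. One trial gives each example a random limit on its loss, discards most features at random, and computes the shortest weight vector that respects all the limits. No step enforces sparsity. Still, with a probability that does not depend on $n$, $p$ or the conditioning, the result is $k$-sparse and nearly optimal.

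{\bf Contributions:} Suppose that every row has at most $s$ nonzeros. The first three results concern unimodal losses of finite precision, as defined in Section~\ref{sec:problem}. Here $b$ is the word length, which is logarithmic in $np$ at the usual precision.
\begin{enumerate}
\item One trial, run at the right scale, finds a $k$-sparse model with loss at most $1+\ve$ times the optimum with probability at least $\frac12(\ve/60s)^k$ (Theorem~\ref{thm:main}).
\item At the cost of a factor $k!$ in the number of trials, a trial can be run in nearly linear time with $\poly(k,b)$ passes and bits (Theorem~\ref{thm:stream}).
\item For a zero-one loss, neither the exponent of $s$ nor that of $1/\ve$ can be lowered. For time, this assumes the randomized Strong Exponential Time Hypothesis. For passes times memory, it is unconditional when $s\ge k$ and $\ve\le1/k$ (Theorems~\ref{thm:seth} and~\ref{thm:space}).
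\item For least squares, the problem posed by \citet{mission}, fix $k$, $s\ge 2$ and $\ve$. Then $\poly(b)$ bits suffice with $k+1$ passes, and $\Omega(p)$ bits are needed with $k$ passes (Theorems~\ref{thm:ls} and~\ref{thm:passes}).
\end{enumerate}
To our knowledge, no approximation scheme with running time $f(k,s,\ve)$ times a fixed polynomial was known, even for least squares.

\section{Review: Streaming Setting and Minimum-Norm Solutions}
\label{sec:review}

A streaming algorithm reads the examples in a fixed, arbitrary order, possibly several times. Each example is presented as its label and a list of its nonzero entries. Memory is counted in bits, and the output is read from the final state.

We will use a standard fact about convex programs in few variables. Let $R$ be a finite indexed family of closed convex subsets of $\R^p$, called \emph{constraints}. For $T\subseteq[p]$, let $\beta(R,T)$ be the vector of least Euclidean norm that is supported in $T$ and satisfies all the constraints. It is unique if it exists. If it does not, we write $\beta(R,T)=\bot$.

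A \emph{basis} of $(R,T)$ is an inclusion-minimal $B\subseteq R$ with $\beta(B,T)=\beta(R,T)$. By Helly's theorem, a basis has at most $|T|+1$ elements (Lemma~\ref{lem:helly}). Uniqueness of the minimizer gives
\begin{equation}
\label{eq:sandwich}
B\subseteq R'\subseteq R\quad\Longrightarrow\quad \beta(R',T)=\beta(R,T).
\end{equation}
Small bases underlie the random sampling methods of \citet{cs89}, \citet{clarkson} and \citet{gw}. \citet{chanchen} and \citet{akz} used them to solve linear programs with few variables in the streaming setting.

\section{Problem Formulation}
\label{sec:problem}

Each row $x_i\in\mathbb{Z}^p$ has at most $s\ge1$ nonzero entries. Its label determines a loss $\ell_i:\R\to\{0,1,2,\dots\}$. We assume that $\ell_i$ is \emph{unimodal}: each set $\{z:\ell_i(z)\le t\}$ is a closed interval, possibly empty or unbounded. Put
\begin{equation}
F(\beta)=\sum_{i=1}^n\ell_i(\langle x_i,\beta\rangle),\qquad
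\OPT=\min_{\|\beta\|_0\le k}F(\beta),\qquad W=F(0).
\end{equation}
We may assume $W\ge1$. For $\ve\in(0,1)$, an algorithm \emph{solves} the problem if, with probability at least $2/3$, it outputs $\beta$ with $\|\beta\|_0\le k$ and $F(\beta)\le(1+\ve)\OPT$.

The word length $b$ bounds the logarithms of $n$, $p$, $W$ and $1/\ve$, and the bit length of every entry and label. For $t\le 2W$, the finite endpoints of $\{\ell_i\le t\}$ are $b$-bit rationals, computable from the label and $t$ in time $\poly(b)$.

One example is $\ell_i(z)=\mathbf 1[y_iz<1]$ with $y_i=\pm1$. By rescaling $\beta$, its optimum is the least number of classification errors, with ties counted as errors. Another is the \emph{threshold loss} $\mathbf 1[z<y_i]$, which counts violated linear inequalities. Real-valued losses are covered after rounding, as explained in Section~\ref{sec:discussion}. The squared loss is treated without rounding in Section~\ref{sec:ls}.

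\subsection{Existing Algorithms}

For general designs, sparse least squares is NP-hard \citep{natarajan} and remains hard under large relaxations \citep{fkt}. The approximation schemes of \citet{him} and \citet{co} take time roughly $p^{k-1}$. Guarantees for hard thresholding \citep{bd,jtk} either require restricted isometry or enlarge the support by a factor that grows with a restricted condition number. \citet{lmw} give conditional evidence that such a factor is necessary in polynomial time.

The small-memory algorithm of \citet{sd} assumes isotropic features. \citet{tai} sketch an $\ell_2$-regularized classifier and recover its heavy weights, which need not form a good subset. The sketches of \citet{mai} work for all designs, but they compress the rows and retain all $p$ columns.

Three earlier results are closer to ours. \citet{damaschke} finds $k$-sparse \emph{exact} solutions of row-sparse linear systems by a bounded search, which corresponds to zero loss. \citet{sf} give fixed-parameter approximation schemes for covering problems in which each element lies in few sets. Those problems have no real weights and no cancellation. \citet{ddw} solve sparse least squares in polynomial time for matrices that are block diagonal, with blocks of constant width, apart from a constant number of columns. We allow nonzero loss, arbitrary weights, and any pattern with $s$ nonzeros per row.

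\section{The \ration{} Algorithm}
\label{sec:algorithm}

The first step is to express the loss as a count. For each $i\in[n]$ and $t\in\{0,\dots,2W\}$, form the constraint
\[
\ell_i(\langle x_i,\beta\rangle)\le t .
\]
Call this family $\mathcal H$. Each constraint is closed and convex, and depends on at most $s$ coordinates. If $\beta$ violates at most $2W$ constraints, or if $F(\beta)\le 2W$, then it violates exactly $F(\beta)$ of them.

Given a guess $V$ of the optimal loss, Alg.~\ref{alg:trial} samples from $\mathcal H$. Only the lowest sampled level of each row matters. We call it the \emph{tolerance} of that row. It is a truncated geometric variable and can be drawn directly, so $\mathcal H$ is never written down.

\begin{algorithm}[h]
\caption{One trial of \ration{} at scale $V$}
\label{alg:trial}
\begin{algorithmic}
\STATE Put each constraint of $\mathcal H$ into $R$ independently with probability $k/(k+V)$
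\STATE Put each feature into $A$ independently with probability $1/(s+1)$
\STATE {\bf Return:} $\beta(R,A)$
\end{algorithmic}
\end{algorithm}

Call $V\ge1$ a \emph{scale for} $u$ if $F(u)\le V\le\max\{1,2F(u)\}$. If $F(u)\le W$, some power of two in $[1,2W]$ is a scale for $u$.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:problem}, let $u$ be any $k$-sparse vector with $F(u)\le W$, and let $V$ be a scale for $u$. With probability at least $\frac12\left(\frac{\ve}{60s}\right)^k$, Alg.~\ref{alg:trial} returns a vector $\beta$ with
\[
\supp(\beta)\subseteq\supp(u)\qquad\text{and}\qquad F(\beta)\le(1+\ve)F(u).
\]
Consequently, the problem can be solved in time $(60s/\ve)^k\,\poly(n,s,b)$.
\end{theorem}

{\bf Why the Dimension Disappears:} The analysis takes place inside the unknown support of $u$. There the minimum-norm solution is determined by at most $k$ constraints, and a sampling argument shows that it is nearly as good as $u$ with probability $\Omega(\ve)^k$. Those constraints involve at most $ks$ features. If $A$ contains the support of $u$ and none of the other features among these $ks$, then no further feature in $A$ can shorten the solution. All the further features therefore get weight exactly zero.

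The sampling argument follows \citet{cs89} and \citet{gw}. Sampling was used to approximate the least number of violated constraints in fixed dimension by \citet{ah}. The choice of $A$ is an instance of random separation \citep{ccc}. What is new is their use together. A sum of losses has no small certificate of optimality, and the random tolerances replace it with a problem that has one.

{\bf Feature Selection in Small Memory:} The program defining $\beta(R,A)$ has many variables. Alg.~\ref{alg:stream} avoids it by adding one feature at a time, taken from the rows of the current basis. This is a randomized bounded search in the spirit of \citet{damaschke}.

\begin{algorithm}[h]
\caption{One streaming trial of \ration{} at scale $V$}
\label{alg:stream}
\begin{algorithmic}
\STATE {\bf Initialize:} $T=\emptyset$, and $R$ as in Alg.~\ref{alg:trial}
\FOR{$d=0,\dots,k$}
\STATE Compute $\beta(R,T)$ and a basis $B$ of $(R,T)$
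\STATE If $\beta(R,T)\ne\bot$, evaluate its loss
\STATE If $d<k$, choose a uniform nonzero entry in the rows of $B$ (if any) and add its feature to $T$
\ENDFOR
\STATE {\bf Return:} the best vector evaluated, or $0$ if that is better
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:stream}
Let $K=k!\,(11s/\ve)^k$. For every integer $1\le J\le K$, the problem of Section~\ref{sec:problem} can be solved by a streaming algorithm with
\[
\lceil K/J\rceil\,\poly(k,b)\ \text{passes},\qquad J\,\poly(k,b)\ \text{bits},\qquad K\,ns\,\poly(k,b)\ \text{time}.
\]
The memory bound includes all stored randomness.
\end{theorem}

Taking $J=1$ makes the memory polynomial in $k$ and $b$. Taking $J=\lfloor K\rfloor$ makes the number of passes polynomial instead.

\section{Least Squares in $k+1$ Passes}
\label{sec:ls}

In this section $F(\beta)=\|y-X\beta\|_2^2$, where $X$ has rows $x_i$ and the labels are $b$-bit integers. For this loss, leverage scores can play the role of the basis in Alg.~\ref{alg:stream}, and each feature costs a single pass.

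\begin{theorem}
\label{thm:ls}
If every row has at most $s$ nonzeros, the least squares problem can be solved in $k+1$ passes with $k!\,(2s/\ve)^k\,\poly(k,b)$ bits, in time $k!\,(2s/\ve)^k\,ns\,\poly(k,b)$.
\end{theorem}

\begin{theorem}
\label{thm:passes}
Fix $k\ge1$ and $\ve\in(0,1)$. There is $c_k>0$ such that, for all large $p$, any algorithm that solves the least squares problem in $k$ passes uses at least $c_kp$ bits. This holds with $s=2$, $n\le p+1$, and all entries and labels in $\{-1,0,1\}$.
\end{theorem}

{\bf Lagging Features:} \citet{mission} observed that the gradient of a relevant feature can become large only late in the optimization, and designed their sketch to keep track of such features. Theorem~\ref{thm:passes} gives a worst-case limit on this idea. In the hard instance, each relevant feature can be recognized only after the previous one is known, and its row has then already gone by. No data structure of sublinear size can save even one pass.

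\section{Lower Bounds}

The randomized Strong Exponential Time Hypothesis (SETH) states that for every $\gamma>0$ there is a width $w$ such that no bounded-error algorithm decides satisfiability of $w$-CNF formulas on $\nu$ variables in time $2^{(1-\gamma)\nu}\poly(\nu)$; see \citet{ip}.

\begin{theorem}
\label{thm:seth}
Assume randomized SETH. Let $f$ be any function, and let $\alpha,\alpha',c\ge0$ be constants with $\min\{\alpha,\alpha'\}<1$. No algorithm solves the problem for the threshold loss in time $f(k)\,s^{\alpha k}\,\ve^{-\alpha'k}N^c$, where $N$ is the input size.
\end{theorem}

\begin{theorem}
\label{thm:space}
Suppose that an algorithm solves the problem with $P$ passes and $M$ bits.
\begin{enumerate}
\item[(a)] For the threshold loss, if $s\ge k$, $\ve\le1/k$ and $p\ge s/\ve$, then $PM=\Omega\big((s/(2k\ve))^k\big)$.
\item[(b)] For least squares, if $s\ge3$ and $p\ge2(s-1)^k$, then $PM=\Omega\big((s-1)^k\big)$.
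\end{enumerate}
\end{theorem}

At the smallest allowed $p$, the instances in (a) have $b=O(k\log(s/\ve))$. For fixed $k$, Theorems~\ref{thm:stream} and~\ref{thm:space} therefore determine the optimal product of passes and memory as $(s/\ve)^k$, up to factors polynomial in $b$.

\section{Implementation Details and Discussion}
\label{sec:discussion}

{\bf Real-Valued Losses:} Let $\ell\ge0$ be a real-valued unimodal loss, and let $\gamma>0$. For $t\ge1$, choose a closed interval $I_t$ with
\[
\{\ell\le(t-1)\gamma\}\subseteq I_t\subseteq\{\ell\le t\gamma\}.
\]
For the logistic, hinge, absolute and Huber losses, one can choose rational endpoints of $O(b+\log(1/\gamma))$ bits. The intervals are nested, so $\tilde\ell(z)=\min\{t:z\in I_t\}$ is a unimodal integer loss. It satisfies $\ell\le\gamma\tilde\ell\le\ell+2\gamma$. Solving the problem for $\tilde\ell$ gives
\[
F(\beta)\le(1+\ve)\inf_{\|u\|_0\le k}F(u)+4n\gamma
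\]
for the original loss, at a cost polynomial in $\log(1/\gamma)$. Some additive term is necessary, because the logistic loss has an unattained infimum of zero on separable data.

{\bf Side Constraints:} Theorem~\ref{thm:main} holds for every $u$ with $F(u)\le W$, and not only for the optimum. So suppose that the allowed supports form a family closed under taking subsets, as with feature costs or group quotas. Discarding the outputs that are not allowed then gives a $(1+\ve)$-approximation to the best allowed model.

{\bf Interaction Features:} \citet{mission} name feature interactions as a next step. Including all products of at most $r$ features raises the dimension to about $p^r$, but leaves at most $(s+1)^r$ nonzeros per row. Theorem~\ref{thm:main} applies with this value in place of $s$.

{\bf Limitations:} The bounds are useful only for small $k$, and do not cover the thousands of features selected in the experiments on MISSION. They use the maximum row sparsity and not the average. Finally, we have not shown that the factor $\ve^{-k}$ is necessary for the squared loss in particular.

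\section{Conclusion and Future Work}

On data with at most $s$ nonzeros per row, approximate best subset selection with a unimodal loss costs about as much as exhaustive search over $s/\ve$ features, up to factors depending on $k$. This holds regardless of the dimension and the conditioning. Two quantitative questions remain. One is whether the factor $k!$ in Theorem~\ref{thm:stream} can be removed. The other is whether least squares admits a memory bound in which the exponent of $1/\ve$ does not grow with $k$.

\begin{thebibliography}{99}\small

\bibitem[Aghazadeh et~al.(2018)]{mission}
Aghazadeh, A., Spring, R., LeJeune, D., Dasarathy, G., Shrivastava, A., and Baraniuk, R.~G. MISSION: Ultra large-scale feature selection using Count-Sketches. In \emph{ICML}, 2018.

\bibitem[Aronov \& Har-Peled(2008)]{ah}
Aronov, B. and Har-Peled, S. On approximating the depth and related problems. \emph{SIAM Journal on Computing}, 2008.

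\bibitem[Assadi et~al.(2019)]{akz}
Assadi, S., Karpov, N., and Zhang, Q. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019.

\bibitem[Blumensath \& Davies(2009)]{bd}
Blumensath, T. and Davies, M.~E. Iterative hard thresholding for compressed sensing. \emph{Applied and Computational Harmonic Analysis}, 2009.

\bibitem[Cai et~al.(2006)]{ccc}
Cai, L., Chan, S.~M., and Chan, S.~O. Random separation: A new method for solving fixed-cardinality optimization problems. In \emph{IWPEC}, 2006.

\bibitem[Cardinal \& Ooms(2019)]{co}
Cardinal, J. and Ooms, A. Sparse regression via range counting. arXiv:1908.00351, 2019.

\bibitem[Chan \& Chen(2007)]{chanchen}
Chan, T.~M. and Chen, E.~Y. Multi-pass geometric algorithms. \emph{Discrete \& Computational Geometry}, 2007.

\bibitem[Clarkson(1995)]{clarkson}
Clarkson, K.~L. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 1995.

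\bibitem[Clarkson \& Shor(1989)]{cs89}
Clarkson, K.~L. and Shor, P.~W. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 1989.

\bibitem[Damaschke(2013)]{damaschke}
Damaschke, P. Sparse solutions of sparse linear systems: Fixed-parameter tractability and an application of complex group testing. \emph{Theoretical Computer Science}, 2013.

\bibitem[Del Pia et~al.(2018)]{ddw}
Del Pia, A., Dey, S.~S., and Weismantel, R. Subset selection in sparse matrices. arXiv:1810.02757, 2018.

\bibitem[Foster et~al.(2015)]{fkt}
Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. In \emph{COLT}, 2015.

\bibitem[G\"artner \& Welzl(2001)]{gw}
G\"artner, B. and Welzl, E. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 2001.

\bibitem[Guha \& McGregor(2008)]{gm}
Guha, S. and McGregor, A. Tight lower bounds for multi-pass stream computation via pass elimination. In \emph{ICALP}, 2008.

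\bibitem[Har-Peled et~al.(2018)]{him}
Har-Peled, S., Indyk, P., and Mahabadi, S. Approximate sparse linear regression. In \emph{ICALP}, 2018.

\bibitem[Impagliazzo \& Paturi(2001)]{ip}
Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 2001.

\bibitem[Indyk(2006)]{indyk}
Indyk, P. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{Journal of the ACM}, 2006.

\bibitem[Jain et~al.(2014)]{jtk}
Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NIPS}, 2014.

\bibitem[Kalyanasundaram \& Schnitger(1992)]{ks}
Kalyanasundaram, B. and Schnitger, G. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 1992.

\bibitem[Kozlov et~al.(1980)]{ktk}
Kozlov, M.~K., Tarasov, S.~P., and Khachiyan, L.~G. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 1980.

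\bibitem[Lin et~al.(2026)]{lmw}
Lin, H., Mirrokni, V., and Woodruff, D.~P. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

\bibitem[Mai et~al.(2023)]{mai}
Mai, T., Munteanu, A., Musco, C., Rao, A.~B., Schwiegelshohn, C., and Woodruff, D.~P. Optimal sketching bounds for sparse linear regression. arXiv:2304.02261, 2023.

\bibitem[Natarajan(1995)]{natarajan}
Natarajan, B.~K. Sparse approximate solutions to linear systems. \emph{SIAM Journal on Computing}, 1995.

\bibitem[Nisan(1992)]{nisan}
Nisan, N. Pseudorandom generators for space-bounded computation. \emph{Combinatorica}, 1992.

\bibitem[Nisan \& Wigderson(1993)]{nw}
Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 1993.

\bibitem[P\u{a}tra\c{s}cu \& Williams(2010)]{pw}
P\u{a}tra\c{s}cu, M. and Williams, R. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.

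\bibitem[Skowron \& Faliszewski(2017)]{sf}
Skowron, P. and Faliszewski, P. Chamberlin--Courant rule with approval ballots: Approximating the MaxCover problem with bounded frequencies in FPT time. \emph{Journal of Artificial Intelligence Research}, 2017.

\bibitem[Steinhardt \& Duchi(2015)]{sd}
Steinhardt, J. and Duchi, J. Minimax rates for memory-bounded sparse linear regression. In \emph{COLT}, 2015.

\bibitem[Tai et~al.(2018)]{tai}
Tai, K.~S., Sharan, V., Bailis, P., and Valiant, G. Sketching linear classifiers over data streams. In \emph{SIGMOD}, 2018.

\end{thebibliography}

\section{Appendix}

This appendix contains the proofs. For $B\subseteq\mathcal H$, let $\Gamma(B)$ be the set of features that occur in the rows of $B$, so that $|\Gamma(B)|\le s|B|$. Besides Helly's theorem and Pinsker's inequality, we use three published results.
\begin{enumerate}
\item[(F1)] A convex quadratic program with rational data can be solved exactly, or found infeasible, in polynomial time \citep{ktk}.
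\item[(F2)] Consider read-once branching programs of width $2^w$ that read $n$ blocks of $L$ random bits in order. There is a generator with seed length $O((w+L+\log(n/\delta))\log n)$ that changes the acceptance probability of each such program by at most $\delta$. Each block is computable in time polynomial in the seed length \citep{nisan}.
\item[(F3)] Two players need $\Omega(m)$ bits of communication to decide, with probability $2/3$, whether their subsets of $[m]$ intersect, even with shared randomness \citep{ks}.
\end{enumerate}
Every success probability in our algorithms is at least $2^{-O(kb)}$. Each random choice can be made with total variation error $2^{-\poly(k,b)}$ from $\poly(k,b)$ fair bits, in time $\poly(k,b)$. For a tolerance, use binary search on its distribution function. The repetition counts below leave room for these errors.

\subsection{The Main Theorem}

We begin with three lemmas.

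\begin{lemma}
\label{lem:helly}
A basis of $(R,T)$ has at most $|T|+1$ elements, and at most $|T|$ if $\beta(R,T)\ne\bot$.
\end{lemma}

\begin{proof}
Let $B$ be a basis, and work in $\R^T$. If $B$ is infeasible, then by Helly's theorem so is a subfamily of size at most $|T|+1$. By minimality, that subfamily is $B$.

Otherwise, add to $B$ the open ball of radius $\|\beta(B,T)\|_2$ about the origin. The enlarged family has empty intersection, so some subfamily of size at most $|T|+1$ does too. This subfamily includes the ball, because $B$ is feasible. Its other members, at most $|T|$ in number, have the minimum-norm point $\beta(B,T)$. By minimality, they are all of $B$.
\end{proof}

\begin{lemma}
\label{lem:local}
Let $B$ be a basis of $(R,T)$. If $T\subseteq A$ and $A\cap\Gamma(B)\subseteq T$, then $\beta(R,A)=\beta(R,T)$.
\end{lemma}

\begin{proof}
Let $z$ be supported in $A$ and satisfy $R$. Let $z_T$ be $z$ with the coordinates outside $T$ set to zero. No coordinate in $A\setminus T$ occurs in a row of $B$, so $z_T$ satisfies $B$. If $\beta(R,T)=\bot$, this is impossible, and hence $\beta(R,A)=\bot$. Otherwise
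\[
\|z\|_2\ge\|z_T\|_2\ge\|\beta(B,T)\|_2=\|\beta(R,T)\|_2 .
\]
The vector $\beta(R,T)$ is itself supported in $A$ and satisfies $R$, so it is the minimizer.
\end{proof}

\begin{lemma}
\label{lem:sample}
Let $u$ and $V$ be as in Theorem~\ref{thm:main}, let $S=\supp(u)$, and draw $R$ as in Alg.~\ref{alg:trial}. With probability at least $\frac12\left(\frac{\ve}{4e}\right)^k$, we have $\beta(R,S)\neq\bot$ and $F(\beta(R,S))\le(1+\ve)F(u)$.
\end{lemma}

\begin{proof}
Let $G\subseteq\mathcal H$ be the constraints that $u$ satisfies, so $|\mathcal H\setminus G|=F(u)$. Put
\[
q=\frac{k}{k+V},\qquad Q=\frac{4k}{4k+\ve V},\qquad
\theta=\frac qQ=\frac{4k+\ve V}{4(k+V)}\in\left[\frac\ve4,1\right].
\]

\emph{A denser sample.} Let $R^+$ contain each element of $G$ independently with probability $Q$. Every subfamily of $G$ is feasible on $S$, because $u$ satisfies it. For $h\in G$, let $\mathcal E_h$ be the event that $\beta(R^+\setminus\{h\},S)$ violates $h$. This event is independent of whether $h\in R^+$.

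If $\mathcal E_h$ holds and $h\in R^+$, then by \eqref{eq:sandwich} the constraint $h$ lies in every basis of $(R^+,S)$. By Lemma~\ref{lem:helly} there are at most $k$ such constraints. Hence $Q\sum_h\Pr[\mathcal E_h]\le k$.

On the other hand, $\beta(R^+,S)$ violates $h\in G$ exactly when $\mathcal E_h$ holds and $h\notin R^+$. So the number $Z$ of constraints in $G$ that it violates satisfies
\[
\E Z=(1-Q)\sum_h\Pr[\mathcal E_h]\le\frac{k(1-Q)}{Q}=\frac{\ve V}{4}.
\]
By Markov's inequality, $Z\le\ve V/2$ with probability at least $1/2$. In that case $Z\le\ve F(u)$. Indeed, either $V\le2F(u)$, or else $V=1$ and the integer $Z$ is zero.

\emph{Thinning.} We can generate $R\cap G$ by keeping each element of $R^+$ independently with probability $\theta$. Given $R^+$, fix a basis of $(R^+,S)$. It is kept in full with probability at least $\theta^k$. Then \eqref{eq:sandwich} gives $\beta(R\cap G,S)=\beta(R^+,S)$.

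\emph{Avoiding the other constraints.} Independently of the above, $R\subseteq G$ with probability
\[
(1-q)^{F(u)}\ge(1+k/V)^{-V}\ge e^{-k}.
\]

All three events occur with probability at least $\frac12(\ve/4)^ke^{-k}$. When they do, $\beta(R,S)$ violates at most $F(u)+Z\le(1+\ve)F(u)\le2W$ constraints of $\mathcal H$. This count is therefore its loss.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
Condition on a sample $R$ for which the event in Lemma~\ref{lem:sample} holds, and fix a basis $B$ of $(R,S)$. By Lemma~\ref{lem:helly}, $|\Gamma(B)|\le ks$. The set $A$ contains $S$ and avoids $\Gamma(B)\setminus S$ with probability at least
\[
(s+1)^{-k}(1+1/s)^{-ks}\ge(2es)^{-k}.
\]
In that case Lemma~\ref{lem:local} gives $\beta(R,A)=\beta(R,S)$. Since $8e^2<60$, this proves the first claim.

For the second, run $\lceil4(60s/\ve)^k\rceil$ trials at each power of two $V\in[1,2W]$, and return the best $k$-sparse result. Applying the first claim to an optimal $u$ shows that this fails with probability at most $e^{-2}$. Features that occur in no row can be ignored. Each trial is then a convex quadratic program with at most $ns$ variables and $2n$ inequalities, and (F1) applies. \qed

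\subsection{The Streaming Version}

Represent $R$ by its lowest constraint in each row. Suppose for now that the tolerance of each row is available whenever that row is read. The next lemma is the algorithm of \citet{clarkson}, with the weights stored implicitly as in \citet{akz}.

\begin{lemma}
\label{lem:clarkson}
Let $\kappa=k+1$ and $|T|\le k$. With probability at least $1-1/(2\kappa)$, one can compute $\beta(R,T)$ and a basis using $\poly(k,b)$ passes and bits, and $ns\,\poly(k,b)$ time.
\end{lemma}

\begin{proof}
The case $R=\emptyset$ is trivial. Keep a list of points, initially empty. Give each constraint the weight $2^j$, where $j$ is the number of listed points that violate it. Repeat the following two passes.

In the first pass, draw $m=6\kappa^2$ constraints independently in proportion to weight, by reservoir sampling. Store their indices, their intervals and their entries in $T$. Use (F1) to compute the minimum-norm solution $z$ of the sample. If $z=\bot$, stop.

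In the second pass, find the weight of the constraints that $z$ violates. If it is zero, stop. If it is at most a fraction $1/(3\kappa)$ of the total, append $z$ to the list.

On stopping, $z=\beta(R,T)$. We obtain a basis by deleting redundant constraints from the sample one at a time.

Among $m+1$ independent draws, at most $\kappa$ change the solution when removed, since each such draw lies in every basis. By symmetry, the expected violated fraction is at most $\kappa/(m+1)\le1/(6\kappa)$, where we count it as zero when $z=\bot$. So each iteration stops or appends with probability at least $1/2$.

Fix a basis $B$ of $(R,T)$. If a sample solution $z\ne\bot$ satisfies $B$, then $\|\beta(B,T)\|_2\le\|z\|_2\le\|\beta(R,T)\|_2$, and so $z=\beta(R,T)$. Hence every appended point violates a member of $B$. After $a\ge1$ appends, comparing the heaviest member of $B$ with the total weight gives
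\[
2^{a/\kappa}\le n\,e^{a/(3\kappa)},\qquad\text{so}\qquad a\le3\kappa\ln n .
\]
The expected number of iterations is thus at most $2(3\kappa\ln n+1)$. Abort after $2\kappa$ times this many, and apply Markov's inequality. Every stored point and weight has $\poly(k,b)$ bits.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:stream}}
Let $u$ be optimal, let $S=\supp(u)$, and let $V$ be a scale for $u$. Fix $R$. Suppose that Alg.~\ref{alg:stream} has reached a set $T\subseteq S$ with $\beta(R,T)\ne\beta(R,S)$. By Lemma~\ref{lem:local} with $A=S$, the set $\Gamma(B)$ contains a feature of $S\setminus T$. The rows of $B$ have at most $(|T|+1)s$ nonzero entries, so such a feature is added with probability at least $1/((|T|+1)s)$.

After at most $k$ such steps the trial evaluates $\beta(R,S)$. The at most $\kappa$ calls to Lemma~\ref{lem:clarkson} cost a further factor $(1-1/(2\kappa))^\kappa\ge1/2$. By Lemma~\ref{lem:sample}, the trial succeeds with probability at least
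\[
\frac12\left(\frac{\ve}{4e}\right)^k\cdot\frac12\cdot\frac{1}{k!\,s^k}\ \ge\ \frac1{4K}.
\]
Evaluating a loss and choosing a random entry take one pass each. So a trial uses $P=\poly(k,b)$ passes and $M=\poly(k,b)$ bits.

It remains to store the tolerances. We use a multi-pass form of the argument of \citet{indyk}. The tolerance of row $i$ is computed from a block of $L=\poly(k,b)$ random bits. Fix the data and all other coins. There are at most $2^{PM}$ sequences of memory states at the ends of the $P$ passes. Whether the run produces a given sequence can be tested by a read-once program of width $2^{PM}$. The program simulates all the passes side by side, each from its prescribed starting state, and checks their final states.

Apply (F2) with $\delta=2^{-PM}/(8K)$, and sum over the sequences that end in a successful output. Replacing the blocks by the output of the generator lowers the success probability by at most $1/(8K)$. The seed has $\poly(k,b)$ bits.

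Finally, run $\lceil16K\rceil$ independent trials at each of the $O(b)$ scales, $J$ at a time, and keep the best result. This fails with probability at most $e^{-2}$. \qed

\subsection{Least Squares}

Let $\cost(T)$ be the least squared error of a vector supported in $T$. Let $\tau_i$ be the $i$th leverage score of the matrix $[X_T,y]$, that is, the largest value of $v_i^2/\|v\|_2^2$ over nonzero $v$ in its column space. (It is zero if that space is trivial.) The scores sum to the rank, which is at most $|T|+1$. Adding a row cannot increase the score of an existing row.

\begin{lemma}
\label{lem:leverage}
Let $T\subseteq S$, and let $I$ be the set of rows in which some feature of $S\setminus T$ occurs. If $\cost(T)>(1+\ve)\cost(S)$, then $\sum_{i\in I}\tau_i>\ve/2$.
\end{lemma}

\begin{proof}
Let $\beta$ be optimal for $S$, and put $v=y-X_T\beta_T$. Outside $I$, the vector $v$ agrees with $y-X\beta$. If $\sum_{i\in I}\tau_i\le\ve/2$, then
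\[
\cost(S)\ge\sum_{i\notin I}v_i^2\ge(1-\ve/2)\|v\|_2^2\ge(1-\ve/2)\cost(T)\ge\frac{\cost(T)}{1+\ve}.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ls}}
We first show how to sample in one pass. Let $d=|T|+1$. Maintain the Gram matrix of the rows of $[X_T,y]$ seen so far. After $t$ rows, it gives the rank $r_t$, and the current score $\tau_i^{(t)}$ of any stored row. We hold at most one row, with the invariant that row $i\le t$ is held with probability $\tau_i^{(t)}/d$.

When row $t$ arrives, keep the held row $i$ with probability $\tau_i^{(t)}/\tau_i^{(t-1)}$. After this step, no row is held with probability $(d-r_t+\tau_t^{(t)})/d$. In that case, take row $t$ with probability
\[
\frac{\tau_t^{(t)}}{d-r_t+\tau_t^{(t)}},
\]
read as zero if $\tau_t^{(t)}=0$. This restores the invariant. With the held row we store its entries in $[X_T,y]$ and one of its features, chosen uniformly.

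A trial starts at $T=\emptyset$. In each of $k+1$ passes it computes $\cost(T)$ and a minimizer from the Gram matrix. After each of the first $k$ passes, it adds the stored feature to $T$, if there is one.

Let $S$ be an optimal support. While $T\subseteq S$ and $\cost(T)>(1+\ve)\cost(S)$, Lemma~\ref{lem:leverage} shows that the added feature lies in $S\setminus T$ with probability at least $\ve/(2s(|T|+1))$. So a trial succeeds with probability at least $(\ve/2s)^k/k!$. Run $\lceil2\,k!\,(2s/\ve)^k\rceil$ trials in parallel and return the best result. \qed

\paragraph{Proof of Theorem~\ref{thm:passes}}
We encode pointer chasing \citep{nw,gm} as a regression problem, and include the standard information argument.

\emph{The instance.} Take disjoint sets of features $U_1,\dots,U_k$ with $|U_l|=m(100k)^{l-1}$, where $m$ is as large as $p$ allows. Thus $m=\Omega_k(p)$. Independently choose a uniform $v_1\in U_1$, uniform functions $\pi_l:U_l\to U_{l+1}$ for $l<k$, and a uniform function $\pi_k:U_k\to\{0,1\}$. Put $v_{l+1}=\pi_l(v_l)$, so that $v_{k+1}$ is a bit. Written as equations, the rows form $k+1$ groups:
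\begin{align*}
\text{group }0:&\quad \beta_{v_1}=1,\\
\text{group }l:&\quad \beta_v-\beta_{\pi_l(v)}=0\quad\text{for }v\in U_l\qquad(1\le l<k),\\
\text{group }k:&\quad \pi_k(v)\,\beta_v=0\quad\text{for }v\in U_k.
\end{align*}
The groups arrive in the order $k,k-1,\dots,0$.

With probability at least $0.99$, $v_l$ is the only preimage of $v_{l+1}$ for every $l<k$. Assume this, and let $\chi$ be the indicator vector of $\{v_1,\dots,v_k\}$. Then $F(\chi)=v_{k+1}$. If $v_{k+1}=0$, then $\chi$ is the only $k$-sparse vector with zero loss. If $v_{k+1}=1$, the weights $\beta_{v_l}=1-l/(k+1)$ have loss $1/(k+1)$, so $\chi$ is not a valid output. Therefore the output and $v_1,\dots,v_k$ together determine $v_{k+1}$ with probability at least $0.65$. Fix coins for the algorithm that achieve this.

\emph{The transcript.} Record the memory state after each group in each pass. At the end of pass $r$, also record $v_r$. With $M$ bits of memory, this transcript has at most $C=k(k+1)M+k\lceil\log_2p\rceil$ bits. Each entry is a function of the earlier entries and one group; for the entry $v_r$, this is group $r-1$. Consequently, the groups are independent given any prefix of the transcript. Moreover, the conditional law of a group changes only at entries computed from that group.

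Let $\Pi_r$ be the prefix that ends just after group $r$ is read in pass $r$. For $v\in U_r$, let $\Delta_r(v)$ be the total variation distance from uniform of the law of $\pi_r(v)$ given $\Pi_r$. Put $\delta_r=\E\,\Delta_r(v_r)$ and $\delta_0=0$.

The values $\pi_r(v)$ are independent, so their mutual informations with $\Pi_r$ sum to at most $C$. By Pinsker's inequality and concavity,
\[
\frac{1}{|U_r|}\sum_{v\in U_r}\E\,\Delta_r(v)\le\sqrt{C/m}.
\]
Next, the law of $v_r$ given $\Pi_r$ has expected distance $\delta_{r-1}$ from uniform. For $r=1$, this holds because group $0$ has not yet been read. For $r>1$, it holds because $\Pi_r$ contains $v_{r-1}$, and no entry of $\Pi_r$ after $\Pi_{r-1}$ is computed from group $r-1$. Since $0\le\Delta_r\le1$, we obtain $\delta_r\le\delta_{r-1}+\sqrt{C/m}$.

No entry after $\Pi_k$ is computed from group $k$. So the whole transcript predicts $v_{k+1}$ with probability at most $\frac12+\delta_k\le\frac12+k\sqrt{C/m}$. It follows that $C\ge m/(50k^2)$, and hence $M=\Omega_k(p)$. \qed

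\subsection{Optimality of the Exponents}

One construction gives both lower bounds for the threshold loss. Partition a set of features into $D\ge k$ blocks of size at most $s$. Let $\mathcal F$ be a family of nonempty \emph{forbidden} sets of features, each of size at most $s$. The loss counts violations of the inequalities
\[
\sum_{j\in C}\beta_j\ge1\quad\text{for each block }C,\qquad
-\sum_{j\in E}\beta_j\ge1-|E|\quad\text{for each }E\in\mathcal F .
\]
Call a set of $k$ features \emph{admissible} if it meets $k$ distinct blocks and contains no forbidden set.

\begin{lemma}
\label{lem:gadget}
Let $\ve\le1/D$. If an admissible set exists, then every $k$-sparse $\beta$ with $F(\beta)\le(1+\ve)\OPT$ has an admissible support.
\end{lemma}

\begin{proof}
The indicator vector of an admissible set has loss $D-k$. Since $\ve(D-k)<1$ and losses are integers, $F(\beta)\le D-k$. A $k$-sparse vector satisfies at most $k$ block inequalities. So $\beta$ satisfies exactly $k$ of them, together with every inequality from $\mathcal F$. Its $k$ nonzero entries therefore lie in distinct blocks, and each is at least $1$. If its support contained some $E\in\mathcal F$, the inequality for $E$ would fail.
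\end{proof}

\paragraph{Proof of Theorem~\ref{thm:seth}}
We split the variables as in \citet{pw}. Let $\gamma=1-\min\{\alpha,\alpha'\}$. Given a $w$-CNF formula on $\nu$ variables with $w\ge2$, choose a constant $k\ge\max\{w,2cw/\gamma\}$. After padding, divide the variables into $k$ equal parts, and put $m=2^{\nu/k}$.

Create one feature for each assignment to each part. Forbid every pair of features from the same part. For each clause, forbid every choice of one feature from each part it involves that falsifies the clause. The instance has size $N\le m^w\poly(\nu)$. We choose the blocks in one of two ways.
\begin{itemize}
\item If $\alpha=1-\gamma$, use one block per part. Then $s=m$ for large $\nu$, and we take $\ve=1/k$.
\item Otherwise, use one block per feature. Then $s=w$, and we take $\ve=1/(km)$.
\end{itemize}
In both cases the admissible sets correspond to the satisfying assignments. By Lemma~\ref{lem:gadget}, running the assumed algorithm and checking the support of its output decides satisfiability. The time is
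\[
m^{(1-\gamma)k+cw}\,\poly(\nu)\le2^{(1-\gamma/2)\nu}\,\poly(\nu).
\]
This holds for every $w$, which contradicts randomized SETH. \qed

\paragraph{Proof of Theorem~\ref{thm:space}}
Suppose Alice holds the first part of the stream and Bob holds the rest. They can simulate the algorithm, and both learn its output, with at most $2PM$ bits of communication. We reduce from set intersection and apply (F3).

(a) Take $D=\lfloor1/\ve\rfloor$ blocks of size $s$. The universe consists of the sets of $k$ features that meet $k$ distinct blocks. Its size is
\[
\binom Dk s^k\ge\left(\frac{sD}{k}\right)^k\ge\left(\frac{s}{2k\ve}\right)^k .
\]
Each player forbids every member of the universe that is not in their input. These rows have $k\le s$ nonzeros. The admissible sets are exactly the common elements of the two inputs. By Lemma~\ref{lem:gadget}, the inputs intersect if and only if the support of a valid output belongs to both. The players check this with two more bits.

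(b) Take a complete $(s-1)$-ary tree of depth $k$, with one feature for each node other than the root. There are at most $2(s-1)^k$ features. Include the equation that the weights of the children of the root sum to $1$. For every other internal node, include the equation that its weight equals the sum of the weights of its children.

The universe is the set of $(s-1)^k$ leaves. Each player adds the equation $\beta_v=0$ for every leaf $v$ that is not in their input. If the inputs share a leaf, the indicator vector of the path to that leaf is $k$-sparse and has zero loss. If they do not, no vector has zero loss, because the tree equations force the leaf weights to sum to $1$. So the inputs intersect if and only if a valid output satisfies every equation. The players check this with two more bits. \qed

\end{document}
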